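# Optimal Iteration Complexity of a Hybrid Spectral Conjugate Gradient Method without Restarts, and a Sharp Damping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sulaiman et al. proved that their hybrid conjugate gradient method NH satisfies $\liminf\|q_k\|=0$, where $q_k$ is the gradient. They assumed a bounded level set, a Lipschitz gradient and a modified Wolfe line search. We prove the same conclusion under the standard Wolfe conditions for every continuously differentiable function that is bounded below. If the gradient is also Lipschitz, the running minima of the gradient norms are square summable. The method therefore has the optimal iteration complexity $O(\epsilon^{-2})$, with no restart, truncation or angle test. We trace these properties to the factor $\alpha_{k-1}$, the previous step size, in the memory term, and replace it by $\alpha_{k-1}^{\tau}$ with $0<\tau\le1$. When the hybrid has a Polak–Ribière–Polyak or Hestenes–Stiefel component, the worst case over Lipschitz-gradient problems and admissible Wolfe steps is $\Theta(\epsilon^{-\max\{2,\,1+1/(2\tau)\}})$. For such hybrids, convergence without Lipschitz continuity is guaranteed exactly when $\tau\ge1/2$.

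**MSC:** 65K10, 90C52, 90C26, 90C60

**Keywords:** Hybrid conjugate gradient method; Wolfe line search; Global convergence; Worst-case complexity

## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard alternative to Newton-type methods for large instances of
$$\min_{x\in\mathbb R^n}\eta(x). \tag{1.1}$$
Here $\eta$ is continuously differentiable with gradient $q$. We write $\eta_k=\eta(x_k)$, $q_k=q(x_k)$ and $y_k=q_{k+1}-q_k$. The iterates are
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{1.2}$$
where the step size $\alpha_k>0$ satisfies
$$\eta_{k+1}-\eta_k\le\phi\alpha_kq_k^Td_k-\sigma\alpha_k^2\|d_k\|^2, \tag{1.3}$$
$$q_{k+1}^Td_k\ge\rho\, q_k^Td_k, \tag{1.4}$$
with $0<\phi<\rho<1$ and $\sigma\ge0$. These are the standard Wolfe conditions if $\sigma=0$ and the modified Wolfe conditions if $\sigma>0$.

The classical direction is $d_k=-q_k+\beta_kd_{k-1}$. The parameters of Fletcher–Reeves (FR) [2], Dai–Yuan (DY) [3], Hestenes–Stiefel (HS) [4] and Polak–Ribière–Polyak (PRP) [5, 6] are
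$$\beta_k^{FR}=\frac{\|q_k\|^2}{\|q_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|q_k\|^2}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{HS}=\frac{q_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{PRP}=\frac{q_k^Ty_{k-1}}{\|q_{k-1}\|^2}.$$

Dai and Yuan [3] proved that their method converges under the standard Wolfe conditions when the gradient is Lipschitz. Powell [7] showed that PRP can fail on nonconvex problems, and Diao [8] recently gave counterexamples for HS and PRP for every pair of Wolfe constants. Gilbert and Nocedal [9] obtained convergence for nonnegative parameters that become small after short steps. Zhang, Zhou and Li [10] and Cheng [11] ensured descent by making the memory term orthogonal to the gradient. Li, Ni and Zhang [12] designed a modified CG method for non-Lipschitz gradients.

Later work counts the iterations needed to reach $\|q_k\|<\epsilon$. For Lipschitz gradients, Carmon et al. [13] showed that the dimension-free order $\epsilon^{-2}$ cannot be improved by first-order methods. Chan-Renous-Legoubin and Royer [14] and Neumaier, Kimiaei and Azmi [15] attain this order with CG methods that contain restart tests. Kimiaei and Babaie-Kafaki [16] and Mohammad et al. [17] attain it by enforcing $\|d_k\|\le C\|q_k\|$ at every iteration.

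Sulaiman et al. [1] proposed the NH method, which combines the four parameters above and has no such safeguard. Their main result [1, Theorem 2.9] states that $\liminf\|q_k\|=0$ if $\sigma>0$, the initial level set is bounded, and $q$ is Lipschitz on that set. It gives no rate.

We improve this theorem for objectives that are bounded below.

1. NH converges with $\sigma=0$, without a bounded level set and without Lipschitz continuity (Theorem 2.8).
2. If $q$ is Lipschitz, NH needs $O(\epsilon^{-2})$ iterations, with an explicit constant (Theorem 2.9). The dependence of this constant on the hybrid parameters is sharp (Theorem 3.2).
3. Under the hypotheses of [1], even with an unbounded level set, $\sum\|q_k\|^2<\infty$ (Theorem 2.12).
4. We place NH in a family with a damping exponent $\tau\in(0,1]$ and find the exact complexity exponent of every member (Theorems 2.9 and 3.2).

To our knowledge, no $O(\epsilon^{-2})$ bound for arbitrary Wolfe steps on general nonconvex problems was previously available for a hybrid of these parameters without restarts or a bound on $\|d_k\|/\|q_k\|$. For NH this ratio can grow exponentially, so the proof cannot treat each step separately. We instead compare a product over all iterations with an arithmetic mean. This device comes from the analysis of BFGS by Powell [18] and by Byrd and Nocedal [19].

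Section 2 describes the algorithm and proves the upper bounds. Section 3 gives matching examples and an application in motion control. Section 4 concludes.

## 2. Description of the Algorithm

Let $P_k=I-q_kq_k^T/\|q_k\|^2$. We use the direction
$$d_0=-q_0,\qquad d_k=-q_k+w_{k-1}\beta_k^{NH}P_kd_{k-1}\quad(k\ge1), \tag{2.1}$$
where $w_{k-1}\ge0$ is a weight and $\beta_k^{NH}$ is the parameter of [1]:
$$\beta_k^{NH}=\frac{r_1q_k^Ty_{k-1}+r_2\|q_k\|^2}{r_3\|q_{k-1}\|^2+r_4d_{k-1}^Ty_{k-1}}. \tag{2.2}$$
We assume $r_i\ge0$, $r_1+r_2>0$ and $r_3+r_4>0$. This includes the four classical parameters.

**Remark 2.1.** We write NH($\tau$) for the choice $w_k=\alpha_k^\tau$. For $\tau=1$, (2.1) becomes
$$d_k=-q_k+\beta_k^{NH}s_{k-1}-\beta_k^{NH}\frac{q_k^Ts_{k-1}}{\|q_k\|^2}\,q_k,$$
so NH(1) is exactly the NH method of [1]. The excluded value $\tau=0$ contains the undamped directions of [10, 11]. With exact line searches it reproduces the classical methods, so it can fail by [8].

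**Algorithm 1.**

*Input:* $x_0\in\mathbb R^n$, $\epsilon\ge0$, $\tau\in(0,1]$, and $\phi,\rho,\sigma,r_1,\dots,r_4$ as above. Set $k=0$.

- *Step 1.* Stop if $q_k=0$ or $\|q_k\|<\epsilon$.
- *Step 2.* Form $d_k$ from (2.1)–(2.2).
- *Step 3.* Find $\alpha_k$ satisfying (1.3)–(1.4) and update by (1.2).
- *Step 4.* Choose $w_k\in[0,\alpha_k^\tau]$.
- *Step 5.* Increase $k$ by one and return to Step 1.

Statements about limits refer to infinite runs with $\epsilon=0$. Throughout, we write
$$g_k=\|q_k\|,\qquad z_k=\frac{\|d_k\|}{g_k},\qquad a_k=\alpha_kg_k^2,\qquad \omega=\frac{2r_1+r_2}{r_3+(1-\rho)r_4}.$$

**Lemma 2.2.** *The directions are well defined, and*
$$q_k^Td_k=-g_k^2,\qquad \eta_k-\eta_{k+1}\ge\phi a_k+\sigma\|s_k\|^2,\qquad d_k^Ty_k\ge(1-\rho)g_k^2. \tag{2.3}$$
*Moreover, $z_0=1$ and*
$$z_{k+1}^2\le1+(\gamma_k\alpha_k^\tau z_k)^2,\qquad \gamma_k:=\frac{(r_1+r_2)g_{k+1}/g_k+r_1}{r_3+(1-\rho)r_4}\le\omega\max\Big\{1,\frac{g_{k+1}}{g_k}\Big\}. \tag{2.4}$$

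*Proof.* The identity in (2.3) follows from $P_kq_k=0$. The two inequalities are then (1.3) and (1.4). Hence the denominator of $\beta_{k+1}^{NH}$ is at least $(r_3+(1-\rho)r_4)g_k^2>0$, and induction shows that the directions are defined.

Since $\|y_k\|\le g_k+g_{k+1}$, we have $|\beta_{k+1}^{NH}|\le\gamma_kg_{k+1}/g_k$. The two terms of (2.1) are orthogonal, so
$$\|d_{k+1}\|^2\le g_{k+1}^2+\big(\alpha_k^\tau\beta_{k+1}^{NH}\big)^2\|d_k\|^2.$$
Dividing by $g_{k+1}^2$ gives (2.4). ∎

We use two assumptions. Global convergence needs only the first.

**Assumption 2.3.** The function $\eta$ is continuously differentiable and $\eta_*=\inf\eta>-\infty$. We fix $\Delta\ge\eta_0-\eta_*$.

**Assumption 2.4.** The gradient is $L$-Lipschitz on $\mathcal H=\{x:\eta(x)\le\eta_0\}$, where $L>0$. We put $K=L/(1-\rho)$.

By (2.3), the iterates lie in $\mathcal H$ and $\sum a_k\le\Delta/\phi$.

**Remark 2.5.** For $\sigma=0$, Assumption 2.3 guarantees that Step 3 can be carried out [20, Lemma 3.1]. For $\sigma>0$ it does not. If $\eta(x)=\lambda x^2/2$ with $\lambda>0$, then (1.3)–(1.4) read
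$$\frac{1-\rho}{\lambda}\le\alpha_0\le\frac{1-\phi}{\lambda/2+\sigma}.$$
For the values $\sigma=0.001$, $\phi=0.01$, $\rho=0.1$ used in [1], this interval is empty when $\lambda<1/600$. Whenever $\sigma>0$, our statements presume that the steps exist.

The factor $\gamma_k$ in (2.4) is unbounded. The next lemma removes it by a change of variables.

**Lemma 2.6.** *Suppose that $N$ steps have been taken. Let $e_0\ge\dots\ge e_{N-1}>0$ satisfy $e_k\le g_k$, and put $u_k=a_k/e_k^2$. Assume one of the following.*

- *(A) Either $\tau\ge1/2$ or $r_1=0$. In this case put $\Omega=\omega$.*
- *(B) $\tau<1/2$, and $e_k=\epsilon$ and $g_k\le G$ for all $k<N$. In this case put $\Omega=\omega(G/\epsilon)^{1/2-\tau}$.*

*Define*
$$h_0=1,\qquad h_{k+1}=\big(1+\Omega^2u_k^{2\tau}h_k^2\big)^{1/2}. \tag{2.5}$$
*Then $z_k/g_k\le h_k/e_k$ for $k<N$.*

*Proof.* Let $\kappa=1$ in case (A) and $\kappa=1/2+\tau$ in case (B). Put $v_k=z_k(e_k/g_k)^\kappa$. Since $\kappa\le1$, we have $e_kz_k/g_k\le v_k$, so it suffices to prove $v_k\le h_k$. Clearly $v_0\le1$.

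Let $k+1<N$. Multiply (2.4) by $(e_{k+1}/g_{k+1})^{2\kappa}\le1$ and use $\alpha_k=u_k(e_k/g_k)^2$. This gives
$$v_{k+1}^2\le1+M_k^2u_k^{2\tau}v_k^2,\qquad M_k=\gamma_k\Big(\frac{e_{k+1}g_k}{e_kg_{k+1}}\Big)^{\kappa}\Big(\frac{e_k}{g_k}\Big)^{2\tau}.$$
The claim follows by induction once we show that $M_k\le\Omega$.

In case (A) with $r_1=0$, we have $\gamma_k=\omega g_{k+1}/g_k$. Hence $M_k=\omega(e_{k+1}/e_k)(e_k/g_k)^{2\tau}\le\omega$.

In case (A) with $\tau\ge1/2$,
$$M_k\le\omega\,\frac{e_{k+1}}{\min\{g_k,g_{k+1}\}}\Big(\frac{e_k}{g_k}\Big)^{2\tau-1}\le\omega.$$

In case (B), if $g_{k+1}\ge g_k$, then $M_k\le\omega(g_{k+1}/g_k)^{1/2-\tau}\le\Omega$. If $g_{k+1}<g_k$, then
$$M_k\le\omega(g_k/\epsilon)^{1/2+\tau}(\epsilon/g_k)^{2\tau}=\omega(g_k/\epsilon)^{1/2-\tau}\le\Omega.\qquad∎$$

An individual $u_k$ can be very small. The next lemma bounds their average from below.

**Lemma 2.7.** *In the setting of Lemma 2.6, let Assumption 2.4 hold. Then the mean $\bar u=N^{-1}\sum_{k<N}u_k$ satisfies*
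$$\frac1{\bar u}\le\begin{cases}K+\Omega^{1/\tau},&\tau\ge1/2,\\[2pt] 2K+(\sqrt2\,\Omega)^{1/\tau},&\tau<1/2.\end{cases} \tag{2.6}$$

*Proof.* By (2.3), $(1-\rho)g_k^2\le L\alpha_k\|d_k\|^2$, that is,
$$g_k^2\le Ka_kz_k^2. \tag{2.7}$$
Together with Lemma 2.6, this gives $h_k^{-2}\le Ku_k$. Therefore
$$1\le h_N^2=\prod_{k<N}\big(h_k^{-2}+\Omega^2u_k^{2\tau}\big)\le\prod_{k<N}\big(Ku_k+\Omega^2u_k^{2\tau}\big).$$

The function $u\mapsto\log(Ku+\Omega^2u^{2\tau})$ is concave on $(0,\infty)$. For $\tau\le1/2$ it is the logarithm of a positive concave function. For $1/2\le\tau\le1$ it equals $\log u+\log(K+\Omega^2u^{2\tau-1})$, and both terms are concave. Jensen's inequality now yields
$$K\bar u+\Omega^2\bar u^{2\tau}\ge1. \tag{2.8}$$

Let $\tau\ge1/2$. If $(K+\Omega^{1/\tau})\bar u<1$, then $\Omega^2\bar u^{2\tau}=(\Omega^{1/\tau}\bar u)^{2\tau}\le\Omega^{1/\tau}\bar u$, which contradicts (2.8). For $\tau<1/2$, the bound follows because one of the two terms in (2.8) is at least $1/2$. ∎

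**Theorem 2.8.** *Let Assumption 2.3 hold. Suppose that $\tau\ge1/2$, or that $r_1=0$, or that $\{q_k\}$ is bounded. Then*
$$\liminf_{k\to\infty}\|q_k\|=0.$$
*In particular, this holds for NH under Assumption 2.3 alone.*

*Proof.* Suppose not. Since no $q_k$ vanishes, $e:=\inf g_k>0$. Lemma 2.6 applies with $e_k=e$ for every $N$, with a fixed $\Omega$.

Since $\sum a_k<\infty$, we have $u_k\to0$. By (2.5), $h_{k+1}^2\le1+h_k^2/2$ for all large $k$, so $\{h_k\}$ is bounded. Thus $z_k/g_k\le M$ for some constant $M$, and
$$\sum_k\|s_k\|=\sum_ka_k\frac{z_k}{g_k}\le M\sum_ka_k<\infty.$$
Hence $\{x_k\}$ converges, and continuity of $q$ gives $y_k\to0$. But (2.3) gives
$$1-\rho\le\frac{\|y_k\|\|d_k\|}{g_k^2}\le M\|y_k\|,$$
a contradiction. ∎

We now state the main estimate. Let $m_k=\min_{j\le k}\|q_j\|$. For $\epsilon>0$, let $N(\epsilon)$ be the first index $k$ with $\|q_k\|<\epsilon$.

**Theorem 2.9.** *Let Assumptions 2.3 and 2.4 hold.*

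*(i) Suppose that $\tau\ge1/2$ or $r_1=0$. Put*
$$\Lambda=\frac{K+\omega^{1/\tau}}{\phi}\ \ \text{if }\tau\ge\tfrac12,\qquad \Lambda=\frac{2K+(\sqrt2\,\omega)^{1/\tau}}{\phi}\ \ \text{if }\tau<\tfrac12.$$
*After any number $N$ of steps,*
$$\sum_{k<N}\frac{\eta_k-\eta_{k+1}}{m_k^2}\ge\frac N\Lambda\qquad\text{and}\qquad\sum_{k<N}m_k^2\le\Lambda(\eta_0-\eta_N). \tag{2.9}$$
*Consequently $m_k=o(k^{-1/2})$ and $N(\epsilon)\le\Lambda\Delta\epsilon^{-2}$. For NH this is*
$$N(\epsilon)\le\Big(\frac{L}{1-\rho}+\frac{2r_1+r_2}{r_3+(1-\rho)r_4}\Big)\frac{\Delta}{\phi\,\epsilon^2}. \tag{2.10}$$

*(ii) If $\tau<1/2$ and $r_1>0$, then*
$$N(\epsilon)\le\Big[2K+(\sqrt2\,\omega)^{1/\tau}\Big(\frac{\sqrt{2L\Delta}}{\epsilon}\Big)^{\frac1{2\tau}-1}\Big]\frac{\Delta}{\phi\,\epsilon^2}.$$

*Proof.* (i) Apply Lemma 2.7 in case (A) with $e_k=m_k$. Since $\eta_k-\eta_{k+1}\ge\phi a_k$, we obtain the first inequality of (2.9). Thus the partial sums
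$$S_j=\sum_{k<j}\Big(\frac{\eta_k-\eta_{k+1}}{m_k^2}-\frac1\Lambda\Big)$$
are nonnegative for all $j\le N$. Summation by parts gives
$$\eta_0-\eta_N-\frac1\Lambda\sum_{k<N}m_k^2=\sum_{k<N}m_k^2(S_{k+1}-S_k)=m_{N-1}^2S_N+\sum_{k=1}^{N-1}(m_{k-1}^2-m_k^2)S_k\ge0.$$
This is the second inequality. A nonincreasing summable sequence is $o(1/k)$, so $m_k=o(k^{-1/2})$. If $g_k\ge\epsilon$ for all $k<N$, then $N\epsilon^2\le\Lambda\Delta$.

(ii) We first bound the gradients. A nontrivial initial part of the segment $x_k-tq_k$, $0\le t\le1/L$, lies in $\mathcal H$. On any initial part contained in $\mathcal H$, Assumption 2.4 gives $\eta(x_k-tq_k)\le\eta_k-tg_k^2/2$. By continuity the segment cannot leave $\mathcal H$. Taking $t=1/L$ gives $g_k\le G:=\sqrt{2L\Delta}$.

If $g_k\ge\epsilon$ for all $k<N$, apply Lemma 2.7 in case (B) and use $N\bar u\le\Delta/(\phi\epsilon^2)$. ∎

The first inequality of (2.9) also gives rates for the last iterate.

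**Corollary 2.10.** *Under the hypotheses of Theorem 2.9(i), the following hold.*

*(i) If $\|q(x)\|^2\ge2\mu(\eta(x)-\eta_*)$ on $\mathcal H$ for some $\mu>0$, then $\eta_N-\eta_*\le\exp(-2\mu N/\Lambda)(\eta_0-\eta_*)$.*

*(ii) If $\eta$ is convex and every point of $\mathcal H$ is within distance $D$ of a minimizer, then $\eta_N-\eta_*\le\Lambda D^2/N$.*

*Proof.* The gaps $\zeta_k=\eta_k-\eta_*$ decrease, and we may assume $\zeta_N>0$. In (i) we have $m_k^2\ge2\mu\zeta_k$, so
$$\log\frac{\zeta_k}{\zeta_{k+1}}\ge\frac{\zeta_k-\zeta_{k+1}}{\zeta_k}\ge2\mu\,\frac{\eta_k-\eta_{k+1}}{m_k^2}.$$
In (ii), convexity gives $m_k\ge\zeta_k/D$, so
$$\frac1{\zeta_{k+1}}-\frac1{\zeta_k}\ge\frac{\eta_k-\eta_{k+1}}{D^2m_k^2}.$$
In each case, sum over $k<N$ and use (2.9). ∎

The freedom in Step 4 lets us keep these guarantees and also recover linear CG on quadratics.

**Corollary 2.11.** *Fix $\alpha_*>0$. Take $\tau=1$, $\sigma=0$, $\phi\le1/2$, $w_k=\min\{\alpha_k,\alpha_*\}$ and $r_1+r_2=(r_3+r_4)/\alpha_*$. Then the constant of Theorem 2.9(i) satisfies*
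$$\Lambda\le\frac{L+2/\alpha_*}{\phi(1-\rho)}.$$
*On a quadratic with Hessian $0\prec A\preceq I/\alpha_*$, exact steps are admissible. With these steps the method coincides with linear CG, and so it terminates within $n$ iterations.*

*Proof.* The bound follows from $\omega\le2/((1-\rho)\alpha_*)$. On the quadratic, an exact step decreases $\eta$ by $a_k/2$ and gives $q_{k+1}^Td_k=0$, so it is admissible.

Suppose the method agrees with linear CG up to $d_k$. Conjugacy gives $d_k^TAd_k\le q_k^TAq_k$. Hence $\alpha_k=g_k^2/(d_k^TAd_k)\ge\alpha_*$, and $w_k=\alpha_*$. Since $q_{k+1}$ is orthogonal to $d_k$ and $q_k$, we get $P_{k+1}d_k=d_k$ and $w_k\beta_{k+1}^{NH}=\beta_{k+1}^{FR}$. This completes the induction. ∎

The last result of this section treats Hölder gradients and the modified line search.

**Theorem 2.12.** *Let $\tau=1$ and let Assumption 2.3 hold.*

*(i) If $\|q(x)-q(x')\|\le L_\nu\|x-x'\|^\nu$ on $\mathcal H$, with $0<\nu\le1$, then*
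$$N(\epsilon)\le\frac\Delta\phi\Big[\Big(\frac{L_\nu}{1-\rho}\Big)^{1/\nu}\Big(\frac2\epsilon\Big)^{1+1/\nu}+\frac{2\omega}{\epsilon^2}\Big].$$

*(ii) If Assumption 2.4 holds and $\sigma>0$, then*
$$\sum_{k\ge0}\|q_k\|^2\le\Big(\frac{5K}{\phi}+\frac{(2L+\omega)^2}{\sigma}\Big)\Delta.$$
*In particular, $q_k\to0$.*

*Proof.* (i) Suppose $g_k\ge\epsilon$ for $k<N$, and use Lemma 2.6 with $e_k=\epsilon$. From $h_{k+1}\le1+\omega u_kh_k$ and $\log t\le t-1$, we obtain
$$0\le\log h_N\le\sum_{k<N}\big(h_k^{-1}+\omega u_k-1\big).$$
Let $J$ be the number of indices $k<N$ with $h_k\le2$. Since $h_k\ge1$, we have $\sum_{k<N} h_k^{-1}\le(N+J)/2$. Hence $N\le J+2\omega\Delta/(\phi\epsilon^2)$.

At each of these $J$ indices, $z_k/g_k\le2/\epsilon$. By (2.3),
$$1-\rho\le L_\nu\|s_k\|^\nu\frac{z_k}{g_k}\le L_\nu a_k^\nu(2/\epsilon)^{1+\nu}.$$
Since $\sum a_k\le\Delta/\phi$, this bounds $J$ by the first term of the claim.

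(ii) Let $k\ge1$. If $\|s_{k-1}\|\le g_{k-1}/(L+\omega)$, then $g_k\le2g_{k-1}$ and $\alpha_{k-1}z_{k-1}\le1/\omega$. By (2.4), $z_k^2\le5$, and (2.7) gives $g_k^2\le5Ka_k$. This inequality also holds for $k=0$.

Otherwise, $g_k\le g_{k-1}+L\|s_{k-1}\|\le(2L+\omega)\|s_{k-1}\|$. Sum the squared bounds and use (2.3). ∎

## 3. Worst-Case Examples

We now show that the bounds above are sharp for NH($\tau$) with $\sigma=0$. We first construct a run in the plane and then fit a function to it. As in Diao's example [8], the gradients alternate between the two sides of an almost straight path. Here we must also choose the gradient norms and step sizes so that the directions grow despite the damping.

Fix $R>0$, $p\in\{0,\rho\}$ and positive sequences $\{g_k\}$ and $\{\bar\alpha_k\}$. If $p=\rho$, we require $\{g_k\}$ to be constant. Put $p_0=0$ and $p_k=p$ for $k\ge1$.

Start from $x_0=0$ and $d_0=-q_0=(g_0,0)^T$. Given $x_k,q_k,d_k$, let $t_k=d_k/\|d_k\|$, and choose a unit vector $t_k^\perp\perp t_k$ with $q_k^Tt_k^\perp\le0$. Set
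$$\alpha_k=\max\Big\{\bar\alpha_k,\frac{4R}{\|d_k\|}\Big\},\qquad c_k=\frac{p_k}{z_k},\qquad q_{k+1}=g_{k+1}\Big(-c_kt_k+\sqrt{1-c_k^2}\;t_k^\perp\Big).$$
Define $x_{k+1}$ by (1.2), and $d_{k+1}$ by (2.1) with $w_k=\alpha_k^\tau$. Then
$$q_{k+1}^Td_k=-p_kg_k^2,\qquad a_k\le\bar\alpha_kg_k^2+\frac{4Rg_k}{z_k}. \tag{3.1}$$
In particular, the denominator of $\beta_{k+1}^{NH}$ equals $(r_3+(1-p_k)r_4)g_k^2>0$.

We need lower bounds on $z_k$. Since $q_k=-g_k\big(z_k^{-1}t_k+(1-z_k^{-2})^{1/2}t_k^\perp\big)$ and $c_k\le1/z_k$, we have
$$q_{k+1}^Tq_k\le-(1-2z_k^{-2})g_kg_{k+1},\qquad \|P_{k+1}d_k\|\ge(1-z_k^{-2})\|d_k\|.$$
Hence, if $k\ge1$ and $z_k\ge3$, then $\beta_{k+1}^{NH}>0$ and
$$z_{k+1}\ge(1-3z_k^{-2})\,\frac{(r_1+r_2)g_{k+1}/g_k+r_1}{r_3+(1-p)r_4}\,\bar\alpha_k^\tau z_k. \tag{3.2}$$
For $k=0$ we have $q_1\perp q_0$, so $\beta_1^{NH}>0$ and
$$z_1\ge\frac{r_1+r_2}{r_3+r_4}\,\frac{g_1}{g_0}\,\alpha_0^\tau. \tag{3.3}$$

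**Lemma 3.1.** *Suppose that $\sum_{k\ge1}1/z_k\le1/3$. Let $\mathcal I$ be $\{0,\dots,N\}$ or $\{0,1,\dots\}$, and let $f_0>0$. For $k\in\mathcal I$, suppose that $f_k:=f_0-\phi\sum_{j<k}a_j\ge0$, and choose $R_k\in(0,R]$.*

*Then there is $\eta\in C^\infty(\mathbb R^2)$ with $\eta(x_k)=f_k$ and $\nabla\eta(x_k)=q_k$ for $k\in\mathcal I$. The points $\{x_k\}_{k\in\mathcal I}$ form a run of NH($\tau$) on $\eta$ under the standard Wolfe conditions. Moreover,*
$$\inf\eta\ge\inf_{k\in\mathcal I}(f_k-g_kR_k),\qquad \|\nabla^2\eta\|\le C_0\Big(\frac{f_0}{R^2}+\sup_{k\in\mathcal I}\frac{g_k}{R_k}\Big), \tag{3.4}$$
*where $C_0$ is an absolute constant. If $\mathcal I$ is finite, then $\mathcal H$ is bounded.*

*Proof.* We have $z_k\ge3$ for all $k\ge1$, so every $\beta_{k+1}^{NH}$ is positive. The angle between $d_k$ and $P_{k+1}d_k$ is $\arcsin c_k$, which vanishes for $k=0$. The angle between $P_{k+1}d_k$ and $d_{k+1}$ is $\arcsin(1/z_{k+1})$. The angle between any $d_k$ and $d_0$ is therefore at most
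$$2\sum_{j\ge1}\arcsin(1/z_j)\le\pi\sum_{j\ge1}1/z_j\le\pi/3.$$
Since $\|s_k\|\ge4R$, each step increases the first coordinate by at least $2R$. Thus the open balls $B(x_k,R)$ are disjoint and form a locally finite family.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one near the origin and is supported in the open unit ball. Define
$$\eta(x)=2f_0+\sum_{k\in\mathcal I}\Big[(f_k-2f_0)\,\chi\Big(\frac{x-x_k}{R}\Big)+q_k^T(x-x_k)\,\chi\Big(\frac{x-x_k}{R_k}\Big)\Big].$$
This function has the prescribed values and gradients. At each point at most one summand is nonzero, which gives (3.4) by scaling. Outside the balls $\eta=2f_0>\eta_0$, so $\mathcal H$ is bounded when $\mathcal I$ is finite.

Finally, (1.3) holds with equality for $\sigma=0$. By (3.1), $|q_{k+1}^Td_k|\le\rho|q_k^Td_k|$, so even the strong Wolfe conditions hold. ∎

Fix $L,\Delta>0$ and the parameters of the method. Let $W_\tau(\epsilon)$ be the supremum of $N(\epsilon)$ for NH($\tau$). The supremum is over all problems satisfying Assumptions 2.3 and 2.4 with these $L$ and $\Delta$, and over all standard Wolfe steps.

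**Theorem 3.2.** *Let $0<\tau\le1$ and $\sigma=0$.*

*(i) We have $\liminf_{\epsilon\to0}\epsilon^2W_\tau(\epsilon)\ge\omega^{1/\tau}\Delta/\phi$.*

*(ii) If $\tau<1/2$ and $r_1>0$, then $\liminf_{\epsilon\to0}\epsilon^{1+1/(2\tau)}W_\tau(\epsilon)>0$.*

*(iii) If $\tau<1/2$ and $r_1>0$, then some $\eta\in C^\infty(\mathbb R^2)$ that is bounded below admits a run with $\|q_k\|\ge1$ for all $k$.*

*(iv) For every $\tau$, some $\eta\in C^\infty(\mathbb R^2)$ that is bounded below and has a Lipschitz gradient admits a run with $\limsup\|q_k\|=1$.*

*The bounds (i) and (ii) already hold for smooth functions on $\mathbb R^2$ with bounded $\mathcal H$.*

*Proof.* For (i) and (ii), take $f_0=\Delta$, $R=\sqrt{2C_0\Delta/L}$ and $R_k=2C_0g_k/L$. Suppose that $\sum_{k\ge1}1/z_k\le1/3$ and
$$\phi\sum_{k<N}a_k+\frac{2C_0}{L}\sup_kg_k^2\le\Delta. \tag{3.5}$$
Then $R_k\le R$, and Lemma 3.1 gives a function with $\eta\ge0$, $\eta_0=\Delta$ and $\|\nabla^2\eta\|\le L$. If all $g_k\ge\epsilon$, it follows that $W_\tau(\epsilon)>N$.

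(i) Fix $\xi>0$. Take $p=\rho$, $g_k=\epsilon$ and $\bar\alpha_k=\bar\alpha=((1+\xi)/\omega)^{1/\tau}$. Since $\alpha_0\ge4R/\epsilon$, (3.3) shows that $z_1\to\infty$ as $\epsilon\to0$. For small $\epsilon$, (3.2) and induction give
$$z_{k+1}\ge(1-3z_k^{-2})(1+\xi)z_k\ge(1+\xi/2)z_k\qquad(k\ge1).$$
Thus $\sum_{k\ge1}1/z_k\le(1+2/\xi)/z_1\le1/3$. By (3.1), $\sum_{k<N}a_k\le N\bar\alpha\epsilon^2+6R\epsilon$. Hence (3.5) holds for an integer $N=(\Delta-O(\epsilon))/(\phi\bar\alpha\epsilon^2)$. Let $\epsilon\to0$ and then $\xi\to0$.

For the remaining parts, take $p=0$ and
$$g_{2j}=\epsilon_j,\qquad g_{2j+1}=G_j,\qquad \bar\alpha_k=\delta_j/g_k^2\quad\text{for }k\in\{2j,2j+1\}.$$
Let $b=r_1/(2(r_3+r_4))$ if $r_1>0$, and $b=r_2/(2(r_3+r_4))$ otherwise. Define
$$E_j=b\,\delta_j^\tau G_j\epsilon_j^{-1-2\tau},\qquad Q_j=b^2\delta_j^{2\tau}G_j^{1-2\tau}\epsilon_j^{-1-2\tau}.$$
As long as $z_k\ge3$ at the preceding indices $k\ge1$, (3.2) and (3.3) give
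$$z_{2j+1}\ge E_jz_{2j},\qquad z_{2j+2}\ge Q_j\frac{\epsilon_{j+1}}{G_j}z_{2j}.$$
If $r_1>0$, they also give $z_{2j+2}\ge Q_jz_{2j}$.

In each case below we arrange, for all $j$, that $E_j\ge16$ and that one of the available two-step factors is at least $16$. Induction then gives $z_{2j}\ge16^j$ and $z_{2j+1}\ge16^jE_j$. Hence $\sum_{k\ge1}1/z_k\le2/15$, and by (3.1),
$$a_{2j}+a_{2j+1}\le2\delta_j+4R\,16^{-j}\big(\epsilon_j+G_j/E_j\big). \tag{3.6}$$

(ii) Take $\epsilon_j=\epsilon$, $G_j=G=\sqrt{L\Delta/(8C_0)}$ and $\delta_j=\delta=C\epsilon^{1+1/(2\tau)}$. Choose $C$ so that $Q_j=b^2C^{2\tau}G^{1-2\tau}=16$. Then $E_j=bC^\tau G\epsilon^{-1/2-\tau}\to\infty$ as $\epsilon\to0$.

For $N=2\lfloor\Delta/(4\phi\delta)\rfloor$, (3.6) bounds the left side of (3.5) by $\Delta/2+\Delta/4+o(1)$. Thus $W_\tau(\epsilon)>N$ for all small $\epsilon$.

(iii) Take $R=1$, $\epsilon_j=1$ and $\delta_j=2^{-j}$. Since $1-2\tau>0$, we can choose $G_j\ge1$ so large that $E_j\ge16$ and $Q_j\ge16$. Here $G_j/E_j=2^{j\tau}/b$, so (3.6) gives $\sum a_k<\infty$. Apply Lemma 3.1 to the infinite run with $f_0=\phi\sum a_k$ and $R_k=1/g_k$. Then $\eta\ge-1$, and $g_k\ge1$ for all $k$.

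(iv) Take $R=1$, $G_j=1$, $\delta_j=2^{-j}$ and $\epsilon_j=2^{-j}\epsilon_0$. Then
$$E_j\ge b\epsilon_0^{-1-2\tau},\qquad Q_j\epsilon_{j+1}/G_j=b^2\epsilon_0^{-2\tau}/2.$$
Both exceed $16$ for small $\epsilon_0\in(0,1)$, and again $\sum a_k<\infty$. Apply Lemma 3.1 with $f_0=\phi\sum a_k$ and $R_k=1$. The resulting function is bounded below and has a bounded Hessian, while $g_{2j+1}=1$ for all $j$. ∎

Theorems 2.9 and 3.2 together determine the complexity exponent of the whole family:
$$W_\tau(\epsilon)=\begin{cases}\Theta(\epsilon^{-2}),&\tau\ge1/2\ \text{ or }\ r_1=0,\\[2pt] \Theta\big(\epsilon^{-1-1/(2\tau)}\big),&\tau<1/2\ \text{ and }\ r_1>0.\end{cases}$$
By Theorems 2.8 and 3.2(iii), convergence under Assumption 2.3 alone is guaranteed exactly in the first case. Part (iv) shows that $\liminf$ cannot be replaced by $\lim$ in Theorem 2.8, and that Theorem 2.12(ii) needs $\sigma>0$.

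For NH itself,
$$\frac{\omega\Delta}{\phi}\le\liminf_{\epsilon\to0}\epsilon^2W_1(\epsilon)\le\limsup_{\epsilon\to0}\epsilon^2W_1(\epsilon)\le\frac{\omega\Delta}{\phi}+\frac{L\Delta}{\phi(1-\rho)}.$$
These inequalities hold for every $L>0$, so the coefficient of $\omega$ in (2.10) cannot be reduced.

### 3.1. Application in Motion Control

In [1], NH is applied to a planar manipulator with two rods of unit length. Let $U(t)=(\cos t,\sin t)^T$ and let $v_d$ be the target position. The objective is
$$\begin{aligned}\eta(\theta)&=\tfrac12\|U(\theta_1)+U(\theta_1+\theta_2)-v_d\|^2\\ &=1+\tfrac12\|v_d\|^2+\cos\theta_2-v_d^TU(\theta_1)-v_d^TU(\theta_1+\theta_2).\end{aligned}$$
This function is periodic, so its nonempty level sets are unbounded and [1, Theorem 2.9] does not apply as stated.

Our assumptions hold, because $\eta\ge0$ and $\|\nabla^2\eta\|\le1+3\|v_d\|$. By (2.10), from any initial configuration, NH with standard Wolfe steps reaches $\|q_k\|<\epsilon$ within
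$$\Big(\frac{1+3\|v_d\|}{1-\rho}+\omega\Big)\frac{\eta_0}{\phi\,\epsilon^2}$$
iterations. This guarantees approximate stationarity, which need not mean a small tracking error near a singular configuration.

## 4. Conclusion

Under the standard Wolfe conditions, the NH method satisfies $\liminf\|q_k\|=0$ for every continuously differentiable function that is bounded below. For Lipschitz gradients it attains the optimal order $\epsilon^{-2}$ without restarts. Both properties come from damping the memory term by the previous step size. When a PRP or HS component is present, the square root is the smallest power of the step size that preserves them.

Our bounds count iterations, and our lower bounds range over all admissible Wolfe steps. They do not determine the number of function evaluations used by a particular line search routine.

## References

[1] A. Sulaiman, A.B. Abubakar, M. Abdullahi, S.A. Yayangida, S.B. Masu, A new class of hybrid spectral conjugate gradient approach for unconstrained optimization and motion control problems, Bangmod International Journal of Mathematical and Computational Science 12 (2026) 21–42.

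[2] R. Fletcher, C.M. Reeves, Function minimization by conjugate gradients, The Computer Journal 7 (1964) 149–154.

[3] Y.H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM Journal on Optimization 10 (1999) 177–182.

[4] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, Journal of Research of the National Bureau of Standards 49 (1952) 409–436.

[5] E. Polak, G. Ribière, Note sur la convergence de méthodes de directions conjuguées, Revue Française d'Informatique et de Recherche Opérationnelle 3 (1969) 35–43.

[6] B.T. Polyak, The conjugate gradient method in extremal problems, USSR Computational Mathematics and Mathematical Physics 9 (1969) 94–112.

[7] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, Lecture Notes in Mathematics 1066, Springer, 1984, 122–141.

[8] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686 (2026).

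[9] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM Journal on Optimization 2 (1992) 21–42.

[10] L. Zhang, W. Zhou, D. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search, Numerische Mathematik 104 (2006) 561–572.

[11] W. Cheng, A two-term PRP-based descent method, Numerical Functional Analysis and Optimization 28 (2007) 1217–1230.

[12] B. Li, T. Ni, Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930 (2022).

[13] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Mathematical Programming 184 (2020) 71–120.

[14] R. Chan-Renous-Legoubin, C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, EURO Journal on Computational Optimization 10 (2022) 100044.

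[15] A. Neumaier, M. Kimiaei, B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, Numerical Algorithms 97 (2024) 1607–1633.

[16] M. Kimiaei, S. Babaie-Kafaki, Safeguarded learning-assisted nonlinear conjugate gradient methods, arXiv:2611.25707 (2026).

[17] H. Mohammad, M.S. Muhammad, K. Mohammed, H. Choi, A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration, arXiv:2612.02940 (2026).

[18] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, Nonlinear Programming, SIAM-AMS Proceedings 9, 1976, 53–72.

[19] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM Journal on Numerical Analysis 26 (1989) 727–739.

[20] J. Nocedal, S.J. Wright, Numerical Optimization, second edition, Springer, 2006.
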